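\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Algorithm}{Algorithm}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\ML}{\mathrm{ML}}

\title{Minimal Markov Models:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal Markov model of a chain of order $M$ on a finite alphabet $A$ groups together the strings of $A^M$ that share a transition law. Garc\'ia and Gonz\'alez-L\'opez found that the Bayesian information criterion recovers this grouping eventually almost surely. We give a short, self-contained proof. One deterministic inequality, which bounds every log-likelihood ratio by Pearson's statistic minus a Hellinger term, rules out both the partitions that are too fine and those that mix different laws. The only limit theorem used is the convergence of nonnegative supermartingales. Zero transition probabilities, any initial law and any positive penalty constant are allowed.
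\end{abstract}

\section{Introduction}

Our setting is a Markov chain of order $M$ with values in a finite alphabet $A$. Its full description assigns a transition law to each of the $|A|^M$ possible pasts, although many of these laws may coincide. The context tree models of \citet{Rissanen} and \citet{BW} save parameters by pooling pasts with a common suffix. The minimal Markov models of \citet{GG} allow any partition of $A^M$. The main results of that paper say that the Bayesian information criterion (BIC) decides correctly whether two classes should be merged (Theorem 2.1 there), and that its maximizer over all partitions is eventually the minimal one (Theorem 2.2 there).

In \citet{GG} the first theorem is proved by two unrelated arguments. One passes to the ergodic limit and uses the equality case of Jensen's inequality. The other bounds a relative entropy by a chi-square distance and quotes a typicality estimate, tools taken from \citet{CT} and \citet{Csiszar}. The second theorem is stated without proof. A journal treatment appeared later \citep{GG17}; we have not had access to it, and our comparisons refer to the 2010 text. \citet{MLM} prove consistency in probability for BIC along a path of partitions produced by convex clustering. The shortest route we know to almost sure results of this kind is that of order estimation, as in \citet{Finesso}. It has the same two parts, an ergodic argument against underfitting and a law of the iterated logarithm for the likelihood ratio against overfitting.

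Here both theorems, and both kinds of error, are handled by a single inequality, obtained by completing a square. It leaves one random quantity to be bounded, Pearson's statistic at the true transition probabilities, which does not depend on the partition. We bound it directly. The ingredients are not ours. The passage from likelihood to Hellinger distance through $\ln y\le 2(\sqrt y-1)$ is standard \citep{vdG}. The closest use of it is Lemma 4.1 of \citet{vH}, which has the same count-weighted distance and continues with peeling and bracketing entropy, because the order there is allowed to grow. The bound on Pearson's statistic uses the method of mixtures of \citet{DR}, on a geometric grid as in \citet{Koolen} and \citet{HRMS}. Exponential martingales of transition counts are also used by \citet{GL}. Our contribution is the reduction of the whole proof to these two short computations.

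Section \ref{models} describes the models and states the theorems, and Section \ref{algorithm} applies them to the merging algorithm. Section \ref{conclusions} draws conclusions. The proofs are in Section \ref{proofs}.

\section{Minimal Markov models}\label{models}

\subsection{Notation}

Throughout, $|A|\ge2$, $\cS=A^M$, and $x_m^n$ stands for $x_m\ldots x_n$. A \emph{kernel} $Q$ assigns to each $s\in\cS$ a probability distribution $Q_s=Q(\cdot|s)$ on $A$. The process $(X_t)_{t\ge1}$ is a Markov chain of order $M$ with kernel $P$ and any initial law. It is \emph{irreducible} if each state of $\cS$ can be reached from every other by transitions of positive probability.

For a sample $x_1^n$ of the process, $n\ge M$, put
\[
N_n(s,a)=\big|\{t: M<t\le n,\ x_{t-M}^{t-1}=s,\ x_t=a\}\big|,
\qquad N_n(s)=\sum_{a\in A}N_n(s,a).
\]
We write $\cR$ for the random set of states that are visited infinitely often. With $0\ln0=0$, the log-likelihood of a kernel $Q$ is
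\[
\ell_n(Q)=\sum_{s\in\cS,\,a\in A}N_n(s,a)\ln Q(a|s).
\]

\subsection{Good partitions and the BIC}

\begin{definition}
A kernel $Q$ \emph{respects} a partition $\cL$ of $\cS$ if $Q_s=Q_{s'}$ whenever $s$ and $s'$ lie in the same class. The partition is \emph{good} if $P$ respects it. In that case $P(\cdot|L)$ denotes the law common to the states of the class $L$.
\end{definition}

\begin{definition}
Fix $v>0$. For any partition $\cL$, good or not, let
\begin{align*}
\ln\ML(\cL,x_1^n)&=\max\{\ell_n(Q): Q\text{ respects }\cL\},\\
\BIC(\cL,x_1^n)&=\ln\ML(\cL,x_1^n)-v\,|\cL|\ln n .
\end{align*}
\end{definition}

The criterion of \citet{GG} is the case $v=(|A|-1)/2$. The maximum is attained at the transition frequencies pooled over each class, but we shall not need this formula.

\subsection{Merging two classes}

Given $\cL=\{L_1,\ldots,L_K\}$ and $i\ne j$, replacing $L_i$ and $L_j$ by their union gives a partition $\cL^{ij}$.

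\begin{thm}\label{merge}
Let $\cL$ be a good partition and $i\neq j$. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $P(\cdot|L_i)=P(\cdot|L_j)$, then $\BIC(\cL^{ij},x_1^n)>\BIC(\cL,x_1^n)$ for all large $n$.
\item[(ii)] If $P(\cdot|L_i)\ne P(\cdot|L_j)$ and both classes meet $\cR$, then $\BIC(\cL^{ij},x_1^n)<\BIC(\cL,x_1^n)$ for all large $n$.
\end{enumerate}
In particular, for an irreducible chain, the merger increases the BIC eventually almost surely if and only if $P(\cdot|L_i)=P(\cdot|L_j)$.
\end{thm}

\subsection{The minimal good partition}

\begin{definition}
The \emph{minimal good partition} $\cL^*$ consists of the equivalence classes of the relation $P_s=P_{s'}$.
\end{definition}

The good partitions are exactly the refinements of $\cL^*$. Hence any good partition other than $\cL^*$ has more classes than $\cL^*$.

\begin{thm}\label{main}
Suppose that the chain is irreducible, or that $|\cL^*|=1$. Then almost surely, for all large $n$, $\cL^*$ is the unique maximizer of $\BIC(\cL,x_1^n)$ over all partitions $\cL$ of $\cS$.
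\end{thm}

\begin{Remark}
The conditions on visits and irreducibility are tacit in \citet{GG}, whose proof needs the class frequencies to have positive limits. In the stationary setting of that paper they are necessary, so nothing is lost by stating them. Indeed, a stationary chain starts in a closed communicating class, which is almost surely $\cR$, and no other state is ever observed. If $L_i$ misses $\cR$, merging it leaves $\ML$ unchanged and increases the BIC, whatever $P(\cdot|L_i)$ may be. If the chain is reducible and $|\cL^*|\ge2$, moving an unobserved state to another class of $\cL^*$ does not decrease the BIC, so $\cL^*$ is never the unique maximizer.

For a stationary ergodic chain with forbidden strings, one may take $\cS$ to be the set of states of positive probability. The chain is irreducible on that set, and the proofs apply unchanged.
\end{Remark}

\section{Estimation by successive mergers}\label{algorithm}

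The algorithms of \citet{GG} are versions of the following scheme.

\begin{Algorithm}\label{alg}
Start from a good partition, for instance the partition into single states. While some merger of two classes increases the BIC, perform one such merger.
\end{Algorithm}

\begin{corollary}
For an irreducible chain, almost surely for all large $n$, Algorithm \ref{alg} returns $\cL^*$, in whatever order the mergers are chosen.
\end{corollary}

\begin{proof}
There are finitely many triples $(\cL,i,j)$ with $\cL$ good, so for large $n$ Theorem \ref{merge} applies to all of them at once. Two classes can then be merged exactly when their laws agree. The partition therefore stays good, and the algorithm stops when its classes have distinct laws, that is, at $\cL^*$.
\end{proof}

\section{Conclusions}\label{conclusions}

Consistency comes from comparing every partition with the true kernel. By Lemma \ref{square} below, no partition gains more than twice Pearson's statistic in log-likelihood, and a partition that mixes two laws loses an amount proportional to the number of visits. A good partition loses nothing, so among good partitions the penalty decides.

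The argument uses no relative entropy, no equality case of Jensen's inequality and no formula for the estimators. It quotes no ergodic theorem, typicality estimate or law of the iterated logarithm. It also works with $v\ln n$ replaced by any $c_n$ such that $c_n/\ln\ln n\to\infty$ and $c_n/n\to0$. As in \citet{GG}, the order $M$ is fixed; the harder problem of unbounded order, treated by \citet{CS}, is not addressed.

\section{Proofs}\label{proofs}

We use one fact from the literature: a nonnegative supermartingale converges almost surely to a finite limit \citep[Chapter 11]{Williams}. We discard the null event on which a transition of probability zero occurs.

\begin{definition}
The Hellinger distance $h(\mu,\nu)$ between two distributions on $A$ is the Euclidean distance between the vectors $\sqrt\mu$ and $\sqrt\nu$. The residuals and Pearson's statistic are
\[
Z_n(s,a)=N_n(s,a)-N_n(s)P(a|s),
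\qquad
\chi_n^2=\sum_{s,a}\frac{Z_n(s,a)^2}{N_n(s)P(a|s)},
\]
where terms with zero denominator are omitted.
\end{definition}

\subsection{Two lemmas}

\begin{lemma}\label{square}
For every kernel $Q$ and every $n$,
\[
\ell_n(Q)-\ell_n(P)\le 2\chi_n^2-\frac12\sum_{s\in\cS}N_n(s)\,h(Q_s,P_s)^2 .
\]
\end{lemma}

\begin{proof}
Fix $(s,a)$ and put $E=N_n(s)P(a|s)$, $F=N_n(s)Q(a|s)$ and $u=\sqrt F-\sqrt E$. If $E>0$, define $z$ by $N_n(s,a)=E+z\sqrt E$. Since $\ln y\le2(\sqrt y-1)$, the contribution of $(s,a)$ to the left side is
\[
N_n(s,a)\ln\frac FE\;\le\;2u(\sqrt E+z)\;=\;F-E-u^2+2uz\;\le\;F-E-\frac{u^2}{2}+2z^2 .
\]
If $E=0$, the contribution is $0$, and the last bound holds with $z=0$ because it equals $F/2$. Now sum over $(s,a)$. The terms $F-E$ add up to $0$, the terms $z^2$ to $\chi_n^2$, and the terms $u^2$ to $\sum_sN_n(s)h(Q_s,P_s)^2$.
\end{proof}

\begin{lemma}\label{pearson}
Almost surely,
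\begin{enumerate}
\item[(a)] $\chi_n^2=O(\ln\ln n)$;
\item[(b)] $\liminf_n N_n(s)/n>0$ for all $s\in\cR$, and for all $s\in\cS$ if the chain is irreducible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $(s,a)$ and write $Z_n=Z_n(s,a)$, $N_n=N_n(s)$. Given the past, either the current state is not $s$ and neither quantity changes, or $N_n$ increases by $1$ and $Z_n$ receives an increment $\xi\in[-1,1]$ of mean zero. In the latter case, for $|\lambda|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ bounds the conditional mean of $e^{\lambda\xi}$ by $1+\lambda^2\le e^{\lambda^2}$. So $\exp(\lambda Z_n-\lambda^2N_n)$, $n\ge M$, is a supermartingale starting at $1$, and
\[
W_n=\sum_{k\ge1}\frac1{k^2}\sum_{\lambda=\pm2^{-k}}\exp(\lambda Z_n-\lambda^2N_n)
\]
is a nonnegative supermartingale starting at $\pi^2/3$. Hence $W=\sup_nW_n$ is almost surely finite. Keeping a single term of the sum gives
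\[
2^{-k}\big(|Z_n|-2^{-k}N_n\big)\le\ln(Wk^2)\qquad\text{for all }n\ge M,\ k\ge1 .
\]
Suppose $|Z_n|\ge1$. As $|Z_n|\le N_n$, there is a $k\ge1$ with $2N_n/|Z_n|\le2^k<4N_n/|Z_n|$. For this $k$ the left side is at least $Z_n^2/(8N_n)$, and $2^k<4n$. Thus
\[
Z_n^2/N_n\le8\ln W+16\ln\log_2(4n).
\]
If instead $|Z_n|<1\le N_n$, then $Z_n^2/N_n<1$. Dividing by $P(a|s)$ and summing over the finitely many terms of $\chi_n^2$ proves (a).

(b) This standard fact follows from (a). If $P(a|r)>0$ and the symbol $a$ leads from the state $r$ to the state $r'$, then $Z_n(r,a)^2\le n\chi_n^2$ gives
\[
N_n(r')\ge N_n(r,a)-1\ge P(a|r)N_n(r)-o(n).
\]
Iterating, there is a $c>0$ such that $N_n(s)\ge cN_n(r)-o(n)$ for each of the finitely many pairs with $s$ reachable from $r$. If $s\in\cR$, or if the chain is irreducible, then $s$ is reachable from every visited state. Take for $r$ the state most visited up to time $n$, for which $N_n(r)\ge(n-M)/|\cS|$.
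\end{proof}

\subsection{Proof of Theorems \ref{merge} and \ref{main}}

Fix a sample path on which Lemma \ref{pearson} holds. By part (b), $\cR=\cS$ if the chain is irreducible. Put $G_n(\cL)=\ln\ML(\cL,x_1^n)-\ell_n(P)$. The BIC ranks partitions in the same order as $G_n(\cL)-v|\cL|\ln n$.

If $\cL$ is good, then $P$ is one of the kernels in the maximum defining $\ML$, so the two lemmas give
\[
0\le G_n(\cL)\le2\chi_n^2=o(\ln n).
\]
Call $\cL$ \emph{bad} if one of its classes contains states $s,s'\in\cR$ with $\delta=h(P_s,P_{s'})>0$. A kernel respecting $\cL$ has $Q_s=Q_{s'}$, and this law is at distance at least $\delta/2$ from $P_s$ or from $P_{s'}$. The same two lemmas give, for some $\varepsilon>0$ and all large $n$,
\[
G_n(\cL)\le2\chi_n^2-\frac{\delta^2}{8}\min\{N_n(s),N_n(s')\}\le-\varepsilon n .
\]
There are finitely many partitions. Therefore, for all large $n$,
\begin{quote}
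\emph{each good partition has a strictly larger BIC than every bad partition, and than every good partition with more classes.}
\end{quote}

In case (i) of Theorem \ref{merge}, $\cL^{ij}$ is good and has fewer classes than $\cL$. In case (ii), $\cL^{ij}$ is bad. Under the hypothesis of Theorem \ref{main}, every partition other than $\cL^*$ is either bad, or good with more classes than $\cL^*$. Both theorems follow. \qed

\end{document}
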